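\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\err}{\mathrm{err}}

\title{A short consistency proof for overlapping community detection in weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted degree-corrected mixed membership (WDCMM) model describes networks with overlapping communities and real edge weights. Qing bounded the error, at every node, of the spectral algorithm ScD under this model. That proof imports a leave-one-out eigenspace theorem and a perturbation theory for the SVM-cone algorithm. In this article, we give a short proof that needs neither. The main observation is that, after truncation and rescaling, every mixed moment of the noise matrix is dominated by the same moment of the uncentered adjacency matrix of an Erd\H{o}s--R\'enyi graph with mean degree $\log n$. All the probability in the theorem then reduces to the maximum degree of this graph. A geometric series and a direct argument for the one-class SVM finish the proof. The argument covers unbounded weights and needs no bound on the condition number of the block matrix. We also show that the entries of the block matrix must be regarded as bounded, as the original analysis does implicitly.
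\end{abstract}

\noindent\textbf{Keywords:} Overlapping community detection, weighted networks, row-wise eigenspace error, moment comparison

\section{Introduction}\label{SecIntro}
In many networks a node takes part in several communities, and the task is to estimate its share in each of them. For un-weighted networks, the standard models are the mixed membership stochastic blockmodel \cite{MMSB} and its degree-corrected version \cite{MixedSCORE}. Mao, Sarkar and Chakrabarti \cite{MaoSVM} observed that the rows of the population eigenvector matrix in these models lie in a cone, and designed the SVM-cone algorithm to find its corners. Qing \cite{Qing} introduced the WDCMM model for weighted networks, and fitted it by the same method under the name ScD. The main result of that work, \cite[Theorem 1]{Qing}, bounds the error of ScD at all nodes simultaneously.

The proof in \cite{Qing} combines two substantial results. The first is the row-wise eigenspace bound of Chen, Chi, Fan and Ma \cite[Section 4.2]{CCFM}. It follows the leave-one-out method \cite{AFWZ}, and uses $n$ auxiliary eigenspaces, the Davis--Kahan theorem, the matrix Bernstein inequality and a sharp spectral norm bound. The second is \cite[Corollary 2]{Criterion}, which converts eigenspace error into membership error. It rests on the analysis of SVM-cone in \cite{MaoSVM}, including a stability bound for the normal vector of the separating hyperplane.

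Other routes to row-wise bounds are known. The deterministic bound of Cape, Tang and Priebe \cite[Theorem 4.2]{Cape} depends on the absolute row sums of the noise, which are too large for dense weights. Leave-one-out arguments can also be run on resolvents \cite{LWW}. The route closest to ours expands the eigenvectors in a Neumann series and bounds the entries of $W^ku$, where $W$ is the noise matrix and $u$ is a fixed vector \cite{EKYY,EBW,MaoSPACL}; see also \cite{TranVu,CLQH}. There the hard step is a combinatorial estimate of high moments, and extra powers of $\log n$ appear in the rate or in the sparsity requirement. Chen, Cheng and Fan \cite{CCF} reached the logarithmic factor needed here for asymmetric noise, again by a combinatorial argument. We keep the Neumann series and remove the combinatorics. The contributions of this article are the following.
\begin{itemize}
\item We bound $\|W\|$ and all the vectors $W^ku$ by one comparison with a random graph (Lemma \ref{LemNoise}). No walks are counted, and the only tail bound used is Markov's inequality. Termwise comparison of moments is an idea of Bandeira and van Handel \cite{BvH}, developed in \cite{LvHY}. They compare trace moments with those of a homogeneous random matrix, whose norm is then bounded by other results. Our comparison matrix is nonnegative and uncentered, so its row sums suffice. We are not aware of an earlier use of this comparison for eigenvectors.
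\item We analyze the one-class SVM without estimating its normal vector (Lemma \ref{LemCone}). The cone geometry and the two properties to be proved are from \cite{MaoSVM}; only the argument is ours.
\item We obtain the rate and the probability of \cite[Theorem 1]{Qing} with one hypothesis fewer (Theorem \ref{Main}). The only perturbation result we quote is Weyl's inequality $|\sigma_k(M)-\sigma_k(N)|\leq\|M-N\|$ for singular values. We make explicit a dependence on the largest entry of the block matrix, and show that it cannot be omitted (Proposition \ref{PropPmax}).
\end{itemize}

Section \ref{SecModel} recalls the model and Section \ref{SecAlgorithm} the algorithm. Section \ref{SecMain} states the theorem and gives examples. Section \ref{SecConclusion} contains closing remarks. The theorem is proved in Appendix \ref{AppMain} and the proposition in Appendix \ref{AppPmax}.

\section{The Weighted Degree-Corrected Mixed Membership model}\label{SecModel}
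We write $[n]=\{1,\ldots,n\}$ and assume $n\geq2$. For a matrix $M$, we denote by $M'$ its transpose, by $\sigma_k(M)$ its $k$-th largest singular value, and by $\kappa(M)$ its condition number. The norms $\|M\|$, $\|M\|_{2\to\infty}$ and $\|M\|_{\max}$ are the spectral norm, the largest Euclidean norm of a row, and the largest absolute entry. The matrix $\diag(M)$ is the diagonal part of $M$, and $\one$ is the all-ones column vector.

\begin{defin}[\cite{Qing}]
Let $\Pi\in[0,1]^{n\times K}$ have rows $\pi_i$ summing to one. Suppose that each community $k\in[K]$ has a pure node, that is, a node $i$ with $\Pi(i,k)=1$. Let $P\in\mathbb{R}^{K\times K}$ be symmetric and invertible with unit diagonal, and let $\Theta$ be diagonal with positive entries $\theta(1),\ldots,\theta(n)$. A symmetric random matrix $A$ follows the WDCMM model if its entries on and above the diagonal are independent and
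\[
\E A=\Omega:=\Theta\Pi P\Pi'\Theta .
\]
\end{defin}

Let $\theta_{\max}$ and $\theta_{\min}$ be the extreme entries of $\theta$, and let $P_{\max}=\|P\|_{\max}\geq1$. Since community labels are arbitrary, the error of an estimated membership matrix $\hat\Pi$ is
\[
\err(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
\]
where $\mathcal P$ ranges over the $K\times K$ permutation matrices. This error never exceeds $2$.

\section{Algorithm}\label{SecAlgorithm}
We first derive the ideal cone structure of \cite{MaoSVM} in the form we need. Put $F=\Theta\Pi$. Let the columns of $U\in\mathbb{R}^{n\times K}$ be \emph{any} orthonormal basis of the column space of $F$, and put $\Lambda=U'\Omega U$. Then $U=FB$ for an invertible $B$. The relations $U'U=I_K$ and $U\Lambda U'=\Omega=FPF'$ give
\begin{equation}\label{eqB}
(BB')^{-1}=F'F,\qquad B\Lambda B'=P .
\end{equation}
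Let $J$ be the positive diagonal matrix for which $V=JB$ has unit rows. These rows $v_1,\ldots,v_K$ are the \emph{corners}. Let $u_i=\theta(i)\pi_iB$ be the $i$-th row of $U$, and let $y_i=u_i/\|u_i\|$. By Equation (\ref{eqB}) and $\diag(P)=I_K$,
\begin{equation}\label{eqIdeal}
(VV')^{-1}=J^{-1}F'FJ^{-1},\qquad
J^2=\diag(V\Lambda V'),\qquad
z_i:=y_iV^{-1}J=\frac{\theta(i)}{\|u_i\|}\,\pi_i .
\end{equation}
Thus $(VV')^{-1}$ has nonnegative entries, every $y_i$ is a nonnegative combination of the corners, and $y_i=v_k$ when $i$ is a pure node of community $k$. Once the corners are found, $\pi_i=z_i/\|z_i\|_1$. Algorithm \ref{algScD} carries out the same computation with $A$ in place of $\Omega$. Its Steps 2 and 3 are the SVM-cone algorithm.

\begin{algorithm}[ht]
\caption{ScD \cite{MaoSVM,Qing}}\label{algScD}
\begin{algorithmic}[1]
\Require The matrix $A$, the number $K$, and a margin $\delta\geq0$.
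\Ensure The matrix $\hat\Pi$.
\State Let the diagonal matrix $\hat\Lambda$ hold the $K$ eigenvalues of $A$ largest in magnitude, and let $\hat U$ hold corresponding orthonormal eigenvectors. Normalize the rows $\hat u_i$ of $\hat U$ to $\hat y_i=\hat u_i/\|\hat u_i\|$.
\State Let $(\hat w,\hat b)$ maximize $b$ subject to $\|w\|\leq1$ and $\hat y_iw\geq b$ for all $i$. Put $h_i=\hat y_i\hat w-\hat b$.
\State Divide the points $\hat y_i$ with $h_i\leq\delta$ into $K$ clusters. Form $\hat V\in\mathbb{R}^{K\times K}$ by taking any one point of each cluster as a row.
\State Put $\hat J=\diag(\hat V\hat\Lambda\hat V')^{1/2}$ and $\hat Z=\max(0,\hat U\hat V^{-1}\hat J)$. Divide each row of $\hat Z$ by its $\ell_1$ norm to get $\hat\Pi$.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{RemConv}
The article \cite{Qing} refers to \cite{MaoSVM} for Steps 2 and 3. In the analysis of \cite{MaoSVM}, the margin is a constant multiple of a bound on the row-wise error, and we choose it in the same way. Their Algorithm 1 does not fix a clustering routine. We require only that the routine finds separated clusters: if the points form $K$ nonempty groups, and every distance within a group is smaller than every distance between groups, then it returns these groups. Single linkage and complete linkage both do so. Remark \ref{RemVariants} treats a data-driven margin and $K$-means. If some step is undefined, for example because $\hat U$ has a zero row, any membership matrix may be returned.
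\end{rem}

\section{Asymptotic Consistency}\label{SecMain}
Let $\tau=\|A-\Omega\|_{\max}$, and let $\gamma$ be any finite number such that $\mathrm{Var}(A(i,j))\leq\gamma\theta(i)\theta(j)$ for all $i,j$. The smallest such number is the parameter $\gamma$ of \cite{Qing}. The first assumption of \cite{Qing}, that $\tau$ is finite, needs no separate statement. The second is the following.

\begin{assum}\label{Assum}
$\tau^2\log n\leq\gamma\theta_{\max}\|\theta\|_1$.
\end{assum}

Since $\tau$ is random, Assumption \ref{Assum} describes an event, and we treat it as one. We also use Condition 1 of \cite{Qing}, with its constants named and without its requirement $\kappa(P)=O(1)$.

\begin{con}\label{Cond}
For a constant $L\geq1$ and some $\rho>0$, we have $K\leq L$, $\sigma_K(\Pi'\Pi)\geq n/L$, and $\sqrt\rho/L\leq\theta_{\min}\leq\theta_{\max}\leq L\sqrt\rho$.
\end{con}

\begin{thm}\label{Main}
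Let $A$ follow the WDCMM model, let Condition \ref{Cond} hold, and put
\[
\eps=\frac{\sqrt{\gamma\log n}}{\sigma_K(P)\sqrt{\rho n}} .
\]
Run Algorithm \ref{algScD} with $\delta=C_0\eps$, where $C_0$ is any constant that is large enough in terms of $L$. There is a constant $C$, depending only on $L$ and $C_0$, such that
\[
\PP\bigl(\text{Assumption \ref{Assum} holds and }\err(\hat\Pi,\Pi)>CP_{\max}\,\eps\bigr)\leq n^{-6}.
\]
In particular, if $P_{\max}=O(1)$ and Assumption \ref{Assum} holds almost surely, or with probability $1-o(n^{-5})$, then with probability $1-o(n^{-5})$,
\[
\err(\hat\Pi,\Pi)=O\Bigl(\frac{\sqrt{\gamma\log n}}{\sigma_K(P)\sqrt{\rho n}}\Bigr).
\]
\end{thm}

The last statement is \cite[Theorem 1]{Qing}. We illustrate it with one unbounded and one bounded distribution from that article.

\begin{Ex}\label{ExNormal}
For \textbf{Normal} weights with variance $\sigma_A^2$, take $\gamma=\sigma_A^2/\theta_{\min}^2$. Then $\gamma\theta_{\max}\|\theta\|_1\geq n\sigma_A^2$, so Assumption \ref{Assum} fails with probability at most $2n^2e^{-n/(2\log n)}=o(n^{-5})$. For bounded $P_{\max}$, the error is $O\bigl(\sigma_A\sqrt{\log n}/(\sigma_K(P)\rho\sqrt n)\bigr)$.
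\end{Ex}

\begin{Ex}
For \textbf{Bernoulli} weights, $\tau\leq1$ and we may take $\gamma=P_{\max}$. Assumption \ref{Assum} always holds once $\rho n\geq L^2\log n$. For bounded $P_{\max}$, the error is $O\bigl(\sqrt{\log n}/(\sigma_K(P)\sqrt{\rho n})\bigr)$. Networks of logarithmic degree are therefore covered.
\end{Ex}

The requirement $P_{\max}=O(1)$ is not listed in \cite[Theorem 1]{Qing}, but that article treats $P_{\max}$ as a constant: its Examples 2--4 and Table 2 absorb $P_{\max}$ into $O(\cdot)$. This reading is forced. Without it, no estimator attains the stated rate, even when $\kappa(P)$ is bounded.

\begin{prop}\label{PropPmax}
There are two sequences of WDCMM models with Normal weights that satisfy Condition \ref{Cond}, $\kappa(P)\to1$ and $\eps\to0$, and have the following property. For all large $n$, every estimator has error at least $1/6$ with probability at least $1/4$ under one of the two models.
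\end{prop}

\section{Conclusion}\label{SecConclusion}
The consistency of ScD follows from a bound on the maximum degree of a random graph, a geometric series, and two inequalities for the one-class SVM. The comparison with a random graph is crude: for entries of variance $\sigma^2$ it bounds the spectral norm by a multiple of $\sigma\sqrt{n\log n}$, where the truth is often of order $\sigma\sqrt n$. This costs nothing here, because the node-wise rate already contains the factor $\sqrt{\log n}$. Lemmas \ref{LemNoise} and \ref{LemSeries} do not use the community structure, so they apply to other low-rank matrices with independent noise. We have not tried to optimize the constants or their dependence on $K$.

\appendix
\section{Proof of Theorem \ref{Main}}\label{AppMain}
We prove three lemmas and then combine them. Only the first involves probability.

\begin{lem}\label{LemNoise}
Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, with mean zero and variance at most $\sigma^2$. Fix $U\in\mathbb{R}^{n\times K}$ with $K\leq n$. Put $t=\sigma\sqrt{n/\log n}$ and $R=16e^7\sigma\sqrt{n\log n}$. Outside an event of probability at most $n^{-6}$, the inequality $\|W\|_{\max}\leq t$ implies
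\[
\|W\|\leq R\qquad\text{and}\qquad\|W^kU\|_{\max}\leq R^k\|U\|_{\max}\quad\text{for all }k\geq0 .
\]
\end{lem}

\begin{proof}
We may assume $\sigma>0$ and $\|U\|_{\max}=1$. Let $X_{ij}=t^{-1}W_{ij}1\{|W_{ij}|\leq t\}$ and $q=\sigma^2/t^2=(\log n)/n$. Then
\begin{equation}\label{eqMoment}
|\E X_{ij}^m|\leq q\qquad\text{for every integer }m\geq1 .
\end{equation}
For $m\geq2$ this holds because $|X_{ij}|^m\leq W_{ij}^2/t^2$. For $m=1$ it holds because $\E W_{ij}=0$, so that $|\E X_{ij}|=t^{-1}|\E W_{ij}1\{|W_{ij}|>t\}|\leq\sigma^2/t^2$.

Let $G$ be symmetric with independent Bernoulli$(q)$ entries on and above the diagonal, and let $\Delta$ be its largest row sum. Since $\E G_{ij}^m=q$ for every $m\geq1$, Equation (\ref{eqMoment}) and independence give $|\E f(X)|\leq\E f(G)$ for every product $f$ of matrix entries. Let $u$ be a column of $U$, and let $k,p\geq1$ be integers. Expanding into such products and using $(G^k\one)_i\leq\Delta^k$, we get
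\begin{equation}\label{eqCompare}
\E\bigl[(X^ku)_i^{\,p}\bigr]\leq\E\bigl[(G^k\one)_i^{\,p}\bigr]\leq\E\Delta^{kp},
\qquad
\E\,\mathrm{tr}X^{p}\leq\E\,\mathrm{tr}\,G^{p}\leq n\,\E\Delta^{p}.
\end{equation}

Each row sum of $G$ is Binomial$(n,q)$, so $\E e^\Delta\leq n(1+(e-1)q)^n\leq n^3$. Put $\ell=\lceil\log n\rceil$ and $r=4e^7\ell$. As $\Delta^m\leq m^me^\Delta$,
\begin{equation}\label{eqDegree}
\E(\Delta/r)^m\leq n^3e^{-7m}\leq n^{-11}\qquad\text{for }2\ell\leq m\leq4\ell .
\end{equation}
For $1\leq k\leq\ell$, choose the even number $p=2\lceil\ell/k\rceil$, so that $2\ell\leq kp\leq4\ell$. Markov's inequality and Equations (\ref{eqCompare})--(\ref{eqDegree}) give $\PP(|(X^ku)_i|>r^k)\leq n^{-11}$. Since $\|X\|^{2\ell}\leq\mathrm{tr}X^{2\ell}$, they also give $\PP(\|X\|>r)\leq n^{-10}$. There are at most $n^3$ triples $(i,u,k)$. So, outside an event of probability at most $n^{-8}+n^{-10}\leq n^{-6}$, we have $\|X\|\leq r$ and $\|X^kU\|_{\max}\leq r^k$ for all $k\leq\ell$. For $k>\ell$ we then have $\|X^kU\|_{\max}\leq r^k\sqrt n\leq(2r)^k$. Finally, $\|W\|_{\max}\leq t$ implies $W=tX$, and $2rt\leq R$ because $\ell\leq2\log n$.
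\end{proof}

The next lemma is the Neumann series argument of \cite{EKYY,EBW}, applied to all $K$ eigenvectors at once.

\begin{lem}\label{LemSeries}
Let $A=\Omega+W$, where $W$ and $\Omega=U\Lambda U'$ are symmetric, $U'U=I_K$, and $\Omega$ has rank $K$. Suppose that $\|W\|\leq R$, that $\|W^kU\|_{2\to\infty}\leq\mu R^k$ for all $k\geq0$, and that $\alpha:=R/\sigma_K(\Omega)\leq1/4$. Then there is an orthogonal matrix $Q$ with
\[
\|\hat U-UQ\|_{2\to\infty}\leq8\alpha\mu,\qquad\|\hat\Lambda-Q'\Lambda Q\|\leq9\alpha\|\Omega\| .
\]
\end{lem}

\begin{proof}
Weyl's inequality gives $\|\hat\Lambda^{-1}\|\leq2/\sigma_K(\Omega)$. With $H=\Lambda U'\hat U\hat\Lambda^{-1}$, the equation $A\hat U=\hat U\hat\Lambda$ reads
\begin{equation}\label{eqFixed}
\hat U=UH+W\hat U\hat\Lambda^{-1}.
\end{equation}
The last term has norm at most $2\alpha\leq1/2$. Hence the singular values of $H$, which are those of $UH$, lie within $2\alpha$ of $1$. Replacing them by $1$ gives an orthogonal $Q$ with $\|H-Q\|\leq2\alpha$, and so $\|\hat U-UQ\|\leq4\alpha$. Iterating Equation (\ref{eqFixed}) gives $\hat U=\sum_{k\geq0}W^kUH\hat\Lambda^{-k}$. Therefore
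\[
\|\hat U-UQ\|_{2\to\infty}\leq\mu\|H-Q\|+\mu\|H\|\sum_{k\geq1}(2\alpha)^k\leq2\alpha\mu+6\alpha\mu .
\]
Lastly, $\hat\Lambda-Q'\Lambda Q=\hat U'\Omega\hat U-(UQ)'\Omega(UQ)+\hat U'W\hat U$ has norm at most $8\alpha\|\Omega\|+R\leq9\alpha\|\Omega\|$.
\end{proof}

The third lemma says that the corners lie close to the SVM hyperplane, and that only points near a corner do.

\begin{lem}\label{LemCone}
Let $V\in\mathbb{R}^{K\times K}$ have unit rows $v_k$. Suppose that $\sigma_K(V)\geq\nu>0$ and that $(VV')^{-1}$ has nonnegative entries. Let $y_1,\ldots,y_n$ be unit row vectors that are nonnegative combinations of the $v_k$ and include every $v_k$. Suppose that $\max_i\|\hat y_i-y_i\|\leq\eta\leq\nu/(4\sqrt K)$, and define $h_i$ by Step 2 of Algorithm \ref{algScD}. Then, for a constant $C$ depending only on $K$ and $\nu$,
\begin{itemize}
\item[(a)] $h_i\leq C\eta$ whenever $y_i$ is one of the $v_k$;
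\item[(b)] $\min_k\|\hat y_i-v_k\|\leq C(h_i+\eta)$ for every $i$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\beta=(VV')^{-1}\one$ and $s=\sum_k\beta_k\leq K/\nu^2$. By nonnegativity, $\beta_k\geq(VV')^{-1}(k,k)\geq\|V\|^{-2}\geq1/K$. The vector $x=V'\beta$ satisfies $Vx=\one$ and $\|x\|^2=s$. If $y_i=\sum_km_kv_k$ with $m_k\geq0$, then $y_ix=\sum_km_k\geq\|y_i\|=1$. Trying $w=x/\sqrt s$ in Step 2 therefore gives
\begin{equation}\label{eqb}
\hat b\geq s^{-1/2}-\eta .
\end{equation}

(a) Put $a_k=v_k\hat w-\hat b+\eta$. If $y_i=v_k$, then $0\leq h_i\leq a_k$; in particular every $a_k$ is nonnegative. By Equation (\ref{eqb}),
\[
\sum_k\beta_ka_k=x'\hat w-s(\hat b-\eta)\leq\sqrt s-s(s^{-1/2}-2\eta)=2s\eta .
\]
Hence $a_k\leq2s\eta/\beta_k\leq2Ks\eta$.

(b) Write $y_i=\sum_lm_lv_l$ and $g=\sum_lm_l-1\geq0$. Since all $a_l\geq0$,
\[
\hat b+h_i+\eta\geq y_i\hat w\geq(1+g)(\hat b-\eta).
\]
Equation (\ref{eqb}) gives $\hat b-\eta\geq\nu/(2\sqrt K)$, so $g\leq2\sqrt K(h_i+2\eta)/\nu$. Next, as $y_i$ and the $v_l$ are unit vectors,
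\[
\sum_lm_l\|y_i-v_l\|^2=2\sum_lm_l(1-v_ly_i')=2g .
\]
Let $v_k$ be a corner nearest to $y_i$. Distinct corners are at least $\sqrt2\,\nu$ apart, so $\|y_i-v_l\|^2\geq\nu^2/2$ for $l\neq k$. Thus $\sum_{l\neq k}m_l\leq4g/\nu^2$, and
\[
\|\hat y_i-v_k\|\leq\eta+|m_k-1|+\sum_{l\neq k}m_l\leq\eta+g+2\sum_{l\neq k}m_l\leq C(h_i+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Dividing $A$ and $\gamma$ by $\rho n$, and $\theta$ by $\sqrt{\rho n}$, turns $\rho$ into $1/n$. It does not change $\hat\Pi$, $\eps$ or Assumption \ref{Assum}. So let $\rho=1/n$. Since the error is at most $2$, we may also assume that $P_{\max}\eps$, and hence $\eps$, is below a small constant depending on $L$ and $C_0$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. Implied constants depend only on $L$ until the margin is used, and on $L$ and $C_0$ afterwards. We use twice that, in any norm, nonzero vectors satisfy
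\begin{equation}\label{eqNormalize}
\Bigl\|\frac a{\|a\|}-\frac b{\|b\|}\Bigr\|\leq\frac{2\|a-b\|}{\|b\|}.
\end{equation}

\emph{Scales.} By Condition \ref{Cond} and $\|\Pi\|\leq\sqrt n$, all singular values of $F=\Theta\Pi$ are $\asymp1$. By Equation (\ref{eqB}), so are those of $B$, and then those of $J$ and $V$, for every choice of the basis $U$. Consequently,
\[
\|u_i\|\asymp n^{-1/2},\qquad\|z_i\|_1\asymp1,\qquad\sigma_K(\Omega)\asymp\sigma_K(P),\qquad\|\Lambda\|=\|\Omega\|=O(P_{\max}).
\]

\emph{Eigenvectors.} Fix a basis $U$, and apply Lemma \ref{LemNoise} to $W=A-\Omega$ with $\sigma^2=\gamma\theta_{\max}^2$. From now on, suppose that its exceptional event does not occur and that Assumption \ref{Assum} holds. The assumption gives $\tau^2\log n\leq n\sigma^2$, that is, $\|W\|_{\max}\leq t$. So Lemma \ref{LemSeries} applies, with $\mu=\sqrt K\|U\|_{\max}=O(n^{-1/2})$ and $\alpha=O(\sqrt{\gamma\log n}/\sigma_K(P))=O(\eps)$. Now take $UQ$ as the basis in Section \ref{SecAlgorithm}, and rename it $U$. Then $\|\hat u_i-u_i\|=O(\eps\|u_i\|)$, so no $\hat u_i$ is zero. With Equation (\ref{eqNormalize}), we obtain
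\begin{equation}\label{eqRows}
\eta:=\max_i\|\hat y_i-y_i\|=O(\eps),\qquad\|\hat\Lambda-\Lambda\|=O(P_{\max}\eps).
\end{equation}

\emph{Corners.} By Equation (\ref{eqIdeal}), Lemma \ref{LemCone} applies with $\nu\asymp1$. If $C_0$ is large enough, part (a) shows that Step 3 retains every pure node. By part (b), every retained point is within $O(\eps)$ of a corner. The corners are at least $\sqrt2\,\nu$ apart, so the retained points form $K$ nonempty separated groups, one at each corner. Step 3 finds these groups. Reordering the rows of $\hat V$ only permutes the columns of $\hat\Pi$, so we may assume $\|\hat V-V\|=O(\eps)$.

\emph{Memberships.} It follows that $\hat V$ is invertible and $\|\hat V^{-1}-V^{-1}\|=O(\eps)$. By Equations (\ref{eqIdeal}) and (\ref{eqRows}), $\|\diag(\hat V\hat\Lambda\hat V')-J^2\|=O(P_{\max}\eps)$. The diagonal entries of $J$ are $\asymp1$, so $\hat J$ is well defined and $\|\hat J-J\|=O(P_{\max}\eps)$. Hence, for every $i$,
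\[
\|\hat y_i\hat V^{-1}\hat J-z_i\|_1=O(P_{\max}\eps).
\]
Since $z_i$ is nonnegative, the same bound holds with $\hat y_i\hat V^{-1}\hat J$ replaced by its positive part, which is $\hat Z(i,:)/\|\hat u_i\|$. As $\|z_i\|_1\asymp1$, this vector is nonzero, and Equation (\ref{eqNormalize}) in the $\ell_1$ norm gives $\|\hat\Pi(i,:)-\pi_i\|_1=O(P_{\max}\eps)$.
\end{proof}

\begin{rem}\label{RemVariants}
The same proof covers three common variants.
\begin{itemize}
\item \emph{Data-driven margin.} It is suggested in \cite{MaoSVM} to increase $\delta$ from zero until $K$ distinct clusters appear. To make this precise, take the least $\delta$ for which some $K$ retained points are at mutual distances at least $d$, where $d\in(0,\nu]$ is a fixed constant. Lemma \ref{LemCone}(a) gives $\delta=O(\eps)$. By Lemma \ref{LemCone}(b), all retained points are within $O(\eps)$ of corners, and for small $\eps$ those $K$ points belong to different corners. The theorem follows, with $C$ depending on $L$ and $d$.
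\item \emph{$K$-means.} Let $\delta=C_0\eps$, and suppose that the pure nodes of each community make up a constant fraction of all nodes. The $K$ groups above have $K$-means cost $O(n\eps^2)$. So an optimal solution has a center within $O(\eps)$ of each corner, and it returns these groups.
\item \emph{No self-loops.} If the diagonal of $A$ is set to zero, and $\tau$ is computed from this matrix, put $G_{ii}=1$ in Lemma \ref{LemNoise}. The comparison still holds, and $\Delta$ grows by at most one. The exceptional probability is at most $e(n^{-8}+n^{-10})\leq n^{-6}$.
\end{itemize}
\end{rem}

\section{Proof of Proposition \ref{PropPmax}}\label{AppPmax}
\begin{proof}
We use Le Cam's two-point method. Let $K=2$, $h=1/n$, $p=3n/8+1/(2n)$, and
\[
P=\begin{pmatrix}1&p\\p&1\end{pmatrix},\qquad
T=\begin{pmatrix}2&-2h\\0&1\end{pmatrix},\qquad
\tilde P=TPT'=\begin{pmatrix}1&2(p-h)\\2(p-h)&1\end{pmatrix}.
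\]
The first model has block matrix $P$ and $\Theta=I_n$. Node $1$ has membership $(1,0)$, another $\lfloor n/2\rfloor$ nodes have $(0,1)$, and the rest have $(1/2,1/2)$. The second model has block matrix $\tilde P$. Its three classes of nodes have memberships $(1,0)$, $(0,1)$ and $(1,2+2h)/(3+2h)$, and heterogeneities $1/2$, $1$ and $(3+2h)/4$. In both models the weights are Normal with variance $n$. Both satisfy Condition \ref{Cond} with $\rho=1$, both condition numbers tend to $1$, and $\eps=O(\sqrt{\log n}/n)$. By Example \ref{ExNormal}, Assumption \ref{Assum} holds with probability $1-o(n^{-5})$.

The matrix $\tilde\Theta\tilde\Pi T$ equals $\Pi$ except that its first row is $(1,-h)$. So $\tilde\Omega-\Omega$ vanishes outside the first row and column, where its entries are $-3/4$, $-h$ or $-h(p+1)/2$. These all lie in $[-1,0]$. The Kullback--Leibler divergence between the two laws of $A$ is thus at most $n/(2n)=1/2$. By Pinsker's inequality, $\mathrm{TV}\leq\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$.

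Under either labeling, the two membership vectors of a mixed node are more than $1/3$ apart in $\ell_1$. The events $\{\err(\hat\Pi,\Pi)<1/6\}$ and $\{\err(\hat\Pi,\tilde\Pi)<1/6\}$ are therefore disjoint. Their probabilities under the respective models sum to at most $3/2$, so one of them is at most $3/4$.
\end{proof}

\end{document}
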